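\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rad}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\title{Generalization Error of Sparse Mixture-of-Experts with Exchangeable Routers: A Threshold in the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Mixture-of-Experts (SMoE) sends each input to $k$ of its $T$ experts. If the routing masks have Natarajan dimension $d$, the classical counting argument charges about $dk\log(T/k)$ samples for them. This count treats the experts as having names, whereas the usual router classes are unchanged when the experts are renumbered. We ask what routing costs under that symmetry alone. We prove a model-agnostic generalization bound, for learned experts and softmax weights, that stays bounded as $T\to\infty$. Its routing term grows at most linearly in $k$ up to $k\approx2^d$, and is only $2^d\log k$ afterwards. For $T\ge4k$ and $d\ge4$, a lower bound for every learner matches this term up to constants away from the threshold, and up to $O(\log k)$ near it. The upper bound comes from a structure theorem: each router in such a class uses at most $(2d+1)k$ experts, and these have at most $2^d+2d^2$ distinct activation regions.
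\end{abstract}

\section{Introduction}

An SMoE \citep{shazeer} consists of $T$ experts and a router whose \textit{mask} activates $k$ of them on each input. \citet{zhao} proposed to measure the router by the Natarajan dimension $d$ of its masks, viewed as classifiers with $\binom Tk$ labels. Natarajan's lemma then produces a term of order
\begin{equation}\label{eq:old}
\sqrt{\frac{dk(1+\log(T/k))+d\log m}{m}}
\end{equation}
for $m$ samples, which they interpret as the statistical effect of sparsity.

The $\binom Tk$ labels refer to experts by name. Yet renumbering the experts, together with the router's outputs, does not change the function computed. Moreover, a router class is normally closed under this operation, which only permutes the rows of its last layer. We call such a class \textit{exchangeable}, and ask: \textit{how much of \eqref{eq:old} remains when the experts have no names?} Informally, our answers are:
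\begin{itemize}
\item \textbf{The total number of experts drops out.} Our bound stops growing at $T=kd$, in both its routing term and its expert term (Theorem~\ref{thm:upper}).
\item \textbf{The cost of sparsity has a threshold at $k=2^d$.} The numerator in \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:phi}
\Phi=\min\big\{\,2^d\log(2k),\ \ dk\log(2+Q)\,\big\},
\qquad Q=\min\Big\{\frac Tk,\ \frac{d}{\log(2k)}\Big\}.
\end{equation}
\item \textbf{Both branches are necessary for every learner}, including the factor $2^d$ and the form of $Q$ (Theorem~\ref{thm:lower}). A logarithmic gap remains only when $d=(1+o(1))\log k$.
\end{itemize}

\subsection{Related Work}

\textbf{Mixture of Experts:} The model goes back to \citet{jacobs}. Sparse gating \citep{shazeer,fedus} made large $T$ affordable, and fine-grained designs \citep{krajewski} increase $k$ as well.

\medskip\noindent
\textbf{Generalization of MoEs:} Our starting point is \citet{zhao}. We adopt their complexity measure but do not use their theorem, whose Lemma~5 replaces input-dependent weights by a constant vector. Section~\ref{sec:main} explains why further terms are needed. \citet{ghosh} prove oracle inequalities for Lipschitz-parametrized mixtures, with an expert cost linear in $T$ that they show to be unavoidable. This is consistent with our result, since an exchangeable class that uses all its experts has $d\ge T/(3k)$. \citet{mayaki} takes a union bound over routing patterns, and \citet{nguyen} count the patterns of linear routers. \citet{akretche} obtain logarithmic dependence on $T$ by restricting how much the gate depends on the input.

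\medskip\noindent
\textbf{Multiclass Learning:} In general, the Natarajan dimension gives no learning guarantee independent of the number of labels \citep{brukhim}. The closest earlier result is due to \citet{daniely}. They show that, in a class closed under all permutations of the labels, each hypothesis takes at most $2d+1$ values, and they deduce learning bounds free of the number of labels. This is our case $k=1$. For $1<k<T-1$, permuting experts induces few of the permutations of the $\binom Tk$ labels, because it preserves intersection sizes. These invariants create the term $2^d\log k$. Our proofs also borrow the forest argument of \citet{bondy}, chaining and random extraction from \citet{dudley}, and the device of a label that identifies its hypothesis \citep{daniely}.

\section{Preliminaries}

\textbf{Setup:} The sample $S$ consists of $m$ independent draws from a distribution $D$ on $\cX\times\{\pm1\}$. The loss $\ell:\mathbb R\times\{\pm1\}\to[0,1]$ is $C$-Lipschitz in its first argument. We write $L_S$ and $L_D$ for empirical and population risk, and assume the usual measurability of suprema. All logarithms written $\log$ have base two. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

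\subsection{Notations for Sparse Mixture-of-Experts}

A \textit{mask} is a map $\mu:\cX\to\binom{[T]}k$. A permutation $\pi$ of $[T]$ acts on it by $(\pi\mu)(x)=\pi(\mu(x))$.

\begin{definition}[Exchangeability]
A mask class $\cM$ is exchangeable if $\pi\mu\in\cM$ for every $\mu\in\cM$ and every permutation $\pi$ of $[T]$.
\end{definition}

\begin{definition}[SMoE class]\label{def:smoe}
Let $\cH$ be a class of experts $\cX\to[-1,1]$. Let $\cG$ be a class of logits $\cX\to\mathbb R$ bounded in absolute value by $B\in[0,\infty]$. The class $\cF$ consists of the functions
\[
f_{\mu,\omega}(x)=\frac{\sum_{j\in\mu(x)}e^{g_j(x)}h_j(x)}{\sum_{j\in\mu(x)}e^{g_j(x)}},
\qquad \mu\in\cM,\quad \omega=(g_j,h_j)_{j\le T}\in(\cG\times\cH)^T.
\]
\end{definition}

Models whose mask selects the $k$ largest logits form a subclass. The choice $\cG=\{0\}$ gives uniform weights.

\subsection{Complexity Metrics and Main Proof Tools}

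\begin{definition}[Rademacher complexity]
For independent uniform signs $\sigma_i$, the worst-case Rademacher complexity of a class $\cK$ is
$\Rad_n(\cK)=\sup_{x_1,\dots,x_n}\E\sup_{f\in\cK}\frac1n\sum_i\sigma_if(x_i)$. Repeated points are allowed.
\end{definition}

\begin{definition}[Natarajan dimension]
A set $I\subseteq\cX$ is shattered by $\cM$ if one can specify two distinct $k$-sets at each $x\in I$ so that each of the $2^{|I|}$ ways of choosing between them is the restriction of a mask in $\cM$. We call these choices corners. The largest size of a shattered set is $d_N(\cM)$.
\end{definition}

We use two published inequalities. First, a class with $K$ labels and Natarajan dimension at most $d$ has at most
\begin{equation}\label{eq:HL}
(enK^2/d)^d
\end{equation}
restrictions to $n\ge d$ points \citep{haussler}. Second, if each $\psi_i$ is $L$-Lipschitz in the Euclidean norm on the vectors $v_i(\omega)$, then \citep{maurer}
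\begin{equation}\label{eq:maurer}
\E\sup_\omega\sum_i\sigma_i\psi_i(v_i(\omega))
\le\sqrt2L\,\E\sup_\omega\sum_{i,j}\sigma_{ij}v_i(\omega)_j.
\end{equation}

\section{Main Results}\label{sec:main}

Throughout, $d\ge1$ is an integer and $\Phi,Q$ are given by \eqref{eq:phi}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cM$ be exchangeable with $d_N(\cM)\le d$. Put $s=\min\{d,T/k\}$, $n=\lceil m/s\rceil$ and $\kappa=\min\{k,e^{2B}\}$. With probability at least $1-\delta$,
\[
\sup_{f\in\cF}|L_S(f)-L_D(f)|
\lesssim C\kappa\big(\Rad_n(\cH)+\Rad_n(\cG)\big)+C\sqrt{\frac\Phi m}+\sqrt{\frac{\log(2/\delta)}m}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$, $T\ge4k$, and
\[
\theta=\min\Big\{1,\ \frac{1+|d-\log k|}{\log(2k)}\Big\}.
\]
Take $\cG=\{0\}$ and let $\cH$ consist of the constants $-1,0,1$. There are a $1$-Lipschitz loss and an exchangeable class $\cM$ on a finite domain, with $d_N(\cM)\le d$, such that the following holds. For every $m$ and every learner $\hat f$, proper or not, some distribution $D$ satisfies
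\[
\E L_D(\hat f)-\min_{f\in\cF}L_D(f)\gtrsim\min\Big\{1,\sqrt{\frac{\theta\,\Phi}m}\Big\}.
\]
\end{theorem}

Applied to empirical risk minimization, Theorem~\ref{thm:lower} also bounds the expected uniform generalization error from below. For these experts $\Rad_n(\cH)\le\sqrt{s/m}\le\sqrt{\Phi/m}$, so the two theorems differ only by $\theta$. For $0<\eta\le1$ we have $\theta\ge\eta$ whenever $|d-\log k|\ge\eta\log k$. We always have $\theta\ge1/\log(2k)$.

The upper bound rests on a description of the individual masks. Given $\mu$, call expert $j$ \textit{live} if its region $\{x:j\in\mu(x)\}$ is nonempty. Call two experts \textit{twins} if their regions coincide.

\begin{theorem}[Structure]\label{thm:structure}
Let $\mu$ belong to an exchangeable class of Natarajan dimension at most $d$, and let $r$ be its number of twin classes. Then:
\begin{enumerate}
\item[(a)] some set of at most $2d$ inputs distinguishes all twin classes;
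\item[(b)] at most $(2d+1)k$ experts are live;
\item[(c)] $r\le2^d+2d^2$;
\item[(d)] $r\le k\max\{2,\ 16d^2/\log^2(2k)\}$.
\end{enumerate}
\end{theorem}

The leading term in (c) is attained by the class of all masks on $d$ inputs, with $T=2k=2^d$. All proofs are in Appendix~\ref{app}.

The first term of Theorem~\ref{thm:upper} cannot be reduced to the complexity of one expert on $m$ samples, for two reasons.
\begin{itemize}
\item \textit{The sample is divided among the experts.} Let $s$ be an integer. On $\cX\times[s]$, take all masks that read only the second coordinate, and experts that read only the first. This class is exchangeable with $d_N\le s$. Using $s$ disjoint $k$-sets gives $\Rad_{sn}(\cF)\ge\Rad_n(\cH)$.
\item \textit{The mask does not control the weights.} Take $T=3$, $k=2$, and all logit vectors whose smallest coordinate has the same index at every input. The top-$k$ masks are constant, so they form an exchangeable class with $d_N=1$. Still, the constant experts $\pm1$ produce every function $\cX\to(-1,1)$.
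\end{itemize}

\subsection{Application to Neural Networks}

\begin{lemma}[\citealp{golowich}, Theorem 1]\label{lem:nn}
Consider scalar ReLU networks of depth $L$ without biases, whose weight matrices have Frobenius norms at most $M_1,\dots,M_L$. On inputs of norm at most $b$, they satisfy $\Rad_n\le\nu/\sqrt n$, where $\nu=b(\sqrt{2L\ln2}+1)\prod_iM_i$.
\end{lemma}

Suppose a family of router networks is closed under permuting the rows of its last matrix, and any fixed order may be used to break ties. Its top-$k$ masks are then exchangeable. Since clipping does not increase $\Rad_n$, Theorem~\ref{thm:upper} gives the following.

\begin{corollary}
Let the masks of such a family have Natarajan dimension at most $d$. Let each logit and each expert be a network as in Lemma~\ref{lem:nn}, with experts clipped to $[-1,1]$. With probability at least $1-\delta$, the generalization error is
\[
O\left(C\sqrt{\frac{\kappa^2\nu^2\min\{d,T/k\}+\Phi}{m}}+\sqrt{\frac{\log(2/\delta)}m}\right).
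\]
\end{corollary}

\paragraph{Remark on Sparsity Awareness:}
Without names, $d$ subsets of experts are described by the sizes of the $2^d$ cells of their Venn diagram. Once $k\gg2^d$, activating more experts only adds digits to these sizes, which explains the branch $2^d\log k$. At the other extreme, if $T\ge4k$ and $d\ge(T/k)\log(2k)$, then $\Phi$ has order $dk\log(T/k)$ and $\theta=1$. For such rich routers symmetry saves nothing in the worst case, and Theorem~\ref{thm:lower} shows that the sparsity factor of \citet{zhao} is necessary. Finally, independence of $T$ does not mean that capacity is free. By Theorem~\ref{thm:structure}(b), putting more than $(2d+1)k$ experts to use forces $d$ to grow.

\section{Conclusion}

For exchangeable routers, the worst-case statistical cost of the masks saturates in $T$, and its growth in $k$ becomes logarithmic beyond $k=2^d$. We determined this cost up to constants for $T\ge4k$ and $d\ge4$, except when $d=(1+o(1))\log k$. In that window our sample complexity bounds may differ by a factor $O(\log k)$, which we have not closed. We also make no claim that the factor $\kappa$ for nonuniform weights is optimal.

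\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem \ref{thm:upper}}

We use Theorem~\ref{thm:structure}, which is proved independently in Section~\ref{app:structure}. Put $R=\kappa(\Rad_n(\cH)+\Rad_n(\cG))$. By symmetrization, contraction and McDiarmid's inequality, it suffices to show that for all $x_1,\dots,x_m$,
\begin{equation}\label{eq:goal}
\E\sup_{f\in\cF}\sum_i\sigma_if(x_i)\lesssim mR+\sqrt{m\Phi}.
\end{equation}
This is trivial if $m<\Phi$. Since $\Phi\ge d\ge s$, we may assume $m\ge s$.

The distance between two masks is the fraction of indices $i$ for which they differ at $x_i$. Let $\cM'$ be given by Lemma~\ref{lem:cover}. Relabeling $\mu$ and $\omega$ together leaves $f_{\mu,\omega}$ unchanged, so the masks in $\cM'$ generate all of $\cF$.

Choose $4^{-l}$-nets $\cN_l\subseteq\cM'$ with $\cN_0=\{\mu_0\}$ and $\log|\cN_l|\lesssim(1+l)\Phi$, stopping once $4^{-l}<1/m$. The last net represents every member of $\cM'$ exactly on the sample. For $l\ge1$ and $\mu\in\cN_l$, choose $\mu^-\in\cN_{l-1}$ within distance $4^{1-l}$, and set
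\[
Y_{l,\mu}=\sup_\omega\sum_i\sigma_i\big(f_{\mu,\omega}(x_i)-f_{\mu^-,\omega}(x_i)\big).
\]
Only the at most $4^{1-l}m$ indices where the two masks differ contribute. Splitting the supremum and applying Lemma~\ref{lem:fixed} twice gives $\E Y_{l,\mu}\lesssim2^{-l}mR$. Changing one contributing sign changes $Y_{l,\mu}$ by at most $4$. McDiarmid's inequality and a union bound therefore give
\[
\E\max_{\mu\in\cN_l}Y_{l,\mu}\lesssim2^{-l}\Big(mR+\sqrt{(1+l)m\Phi}\Big).
\]
By telescoping, the left side of \eqref{eq:goal} is at most the sum of these expectations plus the contribution of $\mu_0$. The latter is $O(mR)$ by Lemma~\ref{lem:fixed}. Summing over $l$ proves \eqref{eq:goal}. \qed

\begin{lemma}[Covering up to relabeling]\label{lem:cover}
Some $\cM'\subseteq\cM$ contains a relabeling of every mask in $\cM$ and has, for each $0<\varepsilon\le1$, an $\varepsilon$-net of log-cardinality $O(\Phi\log(2/\varepsilon))$.
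\end{lemma}

\begin{proof}
Let $r_*$ be the largest number of twin classes of a mask in $\cM$. By Theorem~\ref{thm:structure} and $r_*\le T$,
\[
r_*\le4\cdot2^d,\qquad r_*\le16k(2+Q)^2.
\]
Relabel each mask so that its live twin classes are consecutive intervals starting at $1$, and let $\cM'$ be the resulting class. The \textit{profile} of such a mask is its sequence of interval lengths. A profile has at most $r_*$ entries, each in $[k]$, with sum at most $3dk$. Hence there are at most
\[
\min\{(k+1)^{r_*},\,2^{3dk}\}\le2^{4\Phi}
\]
profiles.

Fix a profile. Every value of every mask with this profile is a union of at most $k$ of its intervals. The number $K$ of possible values thus satisfies
\[
\log K\le r_*,\qquad
\log K\le k\log\frac{e\max\{r_*,k\}}k\lesssim k\log(2+Q).
\]
The second inequality bounds $d\log K$ by a multiple of the second branch of $\Phi$. If $d\le2\log(2k)$, the first inequality gives $d\log K\le8\cdot2^d\log(2k)$. Otherwise $k\le2^{d/2}$, and the second gives $d\log K\lesssim d2^{d/2}\log(2+d)\lesssim2^d$. In both cases $d\log K\lesssim\Phi$.

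Suppose $N$ masks with this profile have pairwise distances greater than $\varepsilon$. By a union bound, $d+\lceil2\ln N/\varepsilon\rceil$ random sample points distinguish all of them with positive probability. With $y=(\ln N)/d$, inequality \eqref{eq:HL} yields
\[
e^y\le eK^2(2+2y/\varepsilon)\le4eK^2e^{y/2}/\varepsilon.
\]
Thus $\ln N\lesssim d\log(2K/\varepsilon)\lesssim\Phi\log(2/\varepsilon)$. A maximal such family is an $\varepsilon$-net for the profile. Take the union over all profiles.
\end{proof}

\begin{lemma}[One fixed mask]\label{lem:fixed}
If $m\ge s$, then for every $\mu\in\cM$ and $J\subseteq[m]$,
\[
\E\sup_\omega\sum_{i\in J}\sigma_if_{\mu,\omega}(x_i)\lesssim R\sqrt{m|J|}.
\]
\end{lemma}

\begin{proof}
For a class $\cK$ write $\rho_\cK(a)=a\Rad_a(\cK)$, with $\rho_\cK(0)=0$. This function is nondecreasing and subadditive. Repeating each point $t$ times and applying Jensen's inequality to the absolute values of the sums of signs gives
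\[
\rho_\cK(ta)\ge\E|\sigma_1+\dots+\sigma_t|\,\rho_\cK(a)\ge\sqrt{t/3}\,\rho_\cK(a).
\]
Use this with $t=\lfloor n/a\rfloor$ if $1\le a\le n$, and use subadditivity if $a>n$. In either case,
\[
\rho_\cK(a)\le3\Rad_n(\cK)\big(\sqrt{an}+a\big).
\]
Let $m_j=|\{i\in J:j\in\mu(x_i)\}|$. These numbers sum to $k|J|$. By Theorem~\ref{thm:structure}(b), at most $3sk$ of them are nonzero. Cauchy--Schwarz and $sn\le2m$ give
\begin{equation}\label{eq:load}
\frac1k\sum_j\rho_\cK(m_j)\le3\Rad_n(\cK)\Big(\sqrt{3sn|J|}+|J|\Big)\lesssim\Rad_n(\cK)\sqrt{m|J|}.
\end{equation}

If $a_j$ are the softmax weights, the partial derivatives of the output $f$ are $a_j$ with respect to $h_j$ and $a_j(h_j-f)$ with respect to $g_j$. So the output is a $3$-Lipschitz function of its $2k$ arguments. By \eqref{eq:maurer}, the quantity to be bounded is $O\big(\sum_j(\rho_\cH(m_j)+\rho_\cG(m_j))\big)$. Now \eqref{eq:load} proves the claim with $k$ in place of $\kappa$.

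If $B<\infty$, write $f=U/V$, where $U$ and $V$ are the averages over $j\in\mu(x)$ of $e^{g_j-B}h_j$ and of $e^{g_j-B}$. By \eqref{eq:maurer}, both classes of summands have complexity at most $2(\Rad_n(\cH)+\Rad_n(\cG))$. The map $(U,V)\mapsto U/V$ is $\sqrt2e^{2B}$-Lipschitz on the convex set $\{|U|\le V,\ V\ge e^{-2B}\}$. Applying \eqref{eq:maurer}, and then \eqref{eq:load} to each average, proves the claim with $e^{2B}$ in place of $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Say that a mask class \textit{encodes} $N$ inputs if there are constants $h_j\in\{-1,0,1\}$ such that, for every assignment $\tau$ of signs to these inputs, some mask satisfies
\[
\tau(x)\cdot\frac1k\sum_{j\in\mu(x)}h_j\ge\frac12\qquad\text{at all $N$ inputs.}
\]

\paragraph{From encoding to risk.}
Use the loss $\ell(z,y)=(1-y\operatorname{clip}(2z))/2$, with clipping to $[-1,1]$. Let $x$ be uniform on the encoded inputs, and let $\E[y\mid x]=\varepsilon\tau(x)$, where $\varepsilon=\frac14\min\{1,\sqrt{N/m}\}$. The class $\cF$ attains the Bayes risk, and the excess risk of $\hat f$ is
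\[
\frac{\varepsilon}{2N}\sum_x\big(1-\tau(x)\operatorname{clip}(2\hat f(x))\big).
\]
We apply Assouad's argument. Changing one sign of $\tau$ changes the law of the sample by Kullback--Leibler divergence at most $3\varepsilon^2m/N\le3/16$, hence by total variation at most $1/3$. For uniformly random $\tau$, each summand therefore has expectation at least $2/3$. So some $\tau$ gives expected excess risk at least $\varepsilon/3$. It remains to encode $N\gtrsim\theta\Phi$ inputs with an exchangeable class of dimension at most $d$.

\paragraph{Choice of parameters.}
Let $L=\log k$, and let $A$ be a sufficiently large absolute constant.

\smallskip\noindent
\textit{Case 1: $d\le L$.} Apply Lemma~\ref{lem:venn} with $c=t=1$ and $u=d-4$, taking $q-1$ to be the largest even integer not exceeding $4k/2^d$. Then $p\le k/4$, the dimension is at most $d$, and $q\ge2k/2^d$. We obtain $N\gtrsim2^d(1+L-d)\ge\theta\Phi$.

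\smallskip\noindent
\textit{Case 2: $L<d\le A\log(2k)$.} Here $\theta\Phi\lesssim k(1+d-L)$. If $k$ is bounded by a constant, then so is $\Phi$, and the class of all masks on one input suffices. Otherwise apply Lemma~\ref{lem:venn} with $c=1$, $q=3$, $u=\lfloor L\rfloor-4$ and $t=d-\lfloor L\rfloor+1\le k$. The dimension is at most $d$, and $N=t2^u\ge k(1+d-L)/32$.

\smallskip
In the remaining cases $d>A\log(2k)$, so $Q\ge4$. Put $c=\max\{1,\lfloor(\log Q)/8\rfloor\}$. Then $c\gtrsim\log(2+Q)$ and $2^{c+1}\le Q$. It suffices to obtain $N\gtrsim dkc$.

\smallskip\noindent
\textit{Case 3: $A\log(2k)<d\le k^4$.} Now $k$ is large and $2^c\le\sqrt k$. Apply Lemma~\ref{lem:venn} with $q=3$, $u=\lfloor L\rfloor-2-c\ge0$ and $t=2^{c-1}(c+u)$. Then $k/8<p\le k/4$, and $2k+2^cp+t\le2k+2^{c-1}k\le T$. The class encodes at least $tck/16$ inputs and has dimension at most $2t+2\le2^cL\le d$.

Take $\lfloor d/(2t+2)\rfloor$ copies of it on disjoint domains, with a mask chosen independently on each. This preserves exchangeability. Natarajan dimension is subadditive over the copies, and the numbers of encoded inputs add. Hence $N\gtrsim dkc$.

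\smallskip\noindent
\textit{Case 4: $d>\max\{A\log(2k),k^4\}$.} Apply Lemma~\ref{lem:small} with $t=\lfloor d/2\rfloor$. We have $T_0\le Qk\le T$ and $T_0\le4d^{3/8}$, so $T_0\log(2T_0)\le d/2$ for large $A$. The dimension is at most $d$, and $N=tkc$. \qed

\medskip
The main construction offers two sets at each input and lets \textit{the size of their intersection} decide which one is used. Relabeling cannot alter this decision.

\begin{lemma}[Encoding by intersection sizes]\label{lem:venn}
Let $u\ge0$ and $c,t\ge1$ be integers, let $q\ge3$ be odd, and put $p=2^{c-1+u}(q-1)$. Suppose $p\le k/4$ and $2k+2^cp+t\le T$. Then some exchangeable class with
\[
d_N\le2^{c-1}(c+u)+t+2
\]
encodes $tc\,2^{c-1+u}\lfloor\log q\rfloor$ inputs.
\end{lemma}

\begin{proof}
\textit{Construction.} Let $\Omega=[2^{c-1}]\times\F_2^u\times[q-1]$, so $|\Omega|=p$. Reserve pairwise disjoint sets of experts: a copy of $\Omega\times\F_2^c$, a set $P$ of size $k-p$, a set $M$ of size $k-p-1$, and markers $o_1,\dots,o_t$. Since $2\le p\le k/4$, both $P$ and $M$ have more than $k/2$ elements.

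Let $z=(z_1,\dots,z_t)$ be a tuple of functions $z_a:\Omega\to\F_2^c$. For $a\in[t]$, $b\in[2^{c-1}]$, $e\in[c]$ and $v\in\F_2^u$, define
\begin{align*}
A_{b,e,v}&=P\cup\{(b,w,i,\xi):w\in\F_2^u,\ i\in[q-1],\ \xi\in\F_2^c,\ \xi_e=\langle v,w\rangle\},\\
Z_a&=M\cup\{o_a\}\cup\operatorname{graph}(z_a).
\end{align*}
All these sets have size $k$. The inputs are the tuples $x=(a,b,e,v,l)$ with $1\le l\le\lfloor\log q\rfloor$. Set $\mu_z(x)=A_{b,e,v}$ if the $l$-th lowest binary digit of $|A_{b,e,v}\cap Z_a|\bmod q$ is zero, and $\mu_z(x)=Z_a$ otherwise. We call this digit the \textit{side} chosen at $x$. Our class consists of all $\pi\mu_z$, so it is exchangeable.

\smallskip\noindent
\textit{Encoding.} Fix $(a,b,e)$ and put $n_w=|\{i:z_a(b,w,i)_e=0\}|$. The numbers $n_w$ can be chosen freely in $\{0,\dots,q-1\}$, independently for different triples $(a,b,e)$. We have
\[
|A_{b,e,v}\cap Z_a|=(q-1)\,|\{w:\langle v,w\rangle=1\}|+\sum_w(-1)^{\langle v,w\rangle}n_w.
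\]
The square of the Hadamard matrix $((-1)^{\langle v,w\rangle})_{v,w}$ is $2^u$ times the identity, so this matrix is invertible modulo the odd number $q$. All the residues, and hence all the sides, can therefore be prescribed. Taking $h_j=1$ on $P$, $h_j=-1$ on $M$ and $h_j=0$ elsewhere encodes all the inputs.

\smallskip\noindent
\textit{Linear structure.} Identify subsets of $[T]$ with vectors in $\F_2^T$, and let $V_1$ be the span of the sets $A_{b,e,v}$. On the block with first coordinate $b$, the indicator of $A_{b,e,v}$ is $1+\xi_e+\langle v,w\rangle$. Hence $\dim V_1\le1+2^{c-1}(c+u)$. Put $V=V_1\oplus\F_2^t$. Each pair $(\pi,z)$ defines a linear map
\[
\Lambda:V\to\F_2^T,\qquad \Lambda(y,\lambda)=\pi\Big(y+\sum_a\lambda_aZ_a\Big).
\]
It is injective, because $o_a$ belongs to $Z_a$, to no other $Z_{a'}$, and to no member of $V_1$.

To $x=(a,b,e,v,l)$ attach the vectors $\alpha_x=(A_{b,e,v},0)$ and $\beta_x=(0,\mathbf e_a)$ in $V$. They do not depend on $(\pi,z)$. The mask $\pi\mu_z$ has two properties:
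\begin{enumerate}
\item[(i)] Its value at $x$ is $\Lambda\alpha_x$ or $\Lambda\beta_x$, and the side is determined by $x$ and $|\Lambda\alpha_x\cap\Lambda\beta_x|$.
\item[(ii)] Two inputs have the same side exactly when their values share more than $k/2$ experts.
\end{enumerate}
For (ii), values on the same side share $\pi P$ or $\pi M$, while values on opposite sides share at most $p$ experts.

\smallskip\noindent
\textit{Dimension.} Let $I\ne\emptyset$ be shattered. Choose a corner whose values span a subspace $W\subseteq\F_2^T$ of largest dimension. Let $I_0\subseteq I$ index a basis among these values, so $1\le|I_0|\le\dim V$. Consider the $2^{|I|-|I_0|}$ corners that agree with it on $I_0$, and choose a map $\Lambda$ realizing each. By maximality, all their values lie in $W$. By (ii), their sides on $I_0$ are determined up to simultaneous reversal.

Suppose two of them, realized by $\Lambda$ and $\Lambda'$, have the same sides on $I_0$. Let $V_0\subseteq V$ be the span of the vectors $\alpha_x$ or $\beta_x$ that they choose on $I_0$. Then $\Lambda=\Lambda'$ on $V_0$, and both map $V_0$ onto $W$. By injectivity, every vector chosen by either corner, at any $x\in I$, lies in $V_0$.

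If they chose opposite sides at some $x$, then both $\alpha_x$ and $\beta_x$ would lie in $V_0$. The intersection in (i) would be the same for $\Lambda$ and $\Lambda'$, forcing the same side, a contradiction. They therefore choose the same vector of $V_0$ at each $x\in I$, and are the same corner. It follows that $2^{|I|-|I_0|}\le2$, so $|I|\le\dim V+1$.
\end{proof}

\begin{lemma}[Encoding with a small pool]\label{lem:small}
Let $c,t\ge1$ be integers with $T_0=2^{c+1}k\le T$. Some exchangeable class with $d_N\le t+T_0\log(2T_0)$ encodes $tkc$ inputs.
\end{lemma}

\begin{proof}
Index $T_0$ of the experts by $E=\{\pm1\}\times[k]\times\{\pm1\}^c$, and let each output its first coordinate. The inputs are $(a,i,e)\in[t]\times[k]\times[c]$, divided into $t$ pieces according to $a$. For functions $z_a:[k]\to\{\pm1\}^c$, put
\[
\mu_z(a,i,e)=\{(z_a(i)_e,\ j,\ z_a(j)):j\in[k]\}.
\]
The output is $z_a(i)_e$, so all inputs are encoded. Any one value of $\mu_z$ on piece $a$ determines $z_a$. Take the class of all $\pi\mu_z$.

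Let $I$ be shattered. Choose a corner whose values have a union $W$ of largest size. Since $|W|\le T_0$, its values at some set of at most $T_0$ inputs already cover $W$. At least $2^{|I|-T_0}$ corners agree with it there, and by maximality all their values lie in $W$.

Realize such a corner by $\pi\mu_z$. The corner is determined by the map $\pi^{-1}|_W:W\to E$ together with its value at one fixed input of $I$ in each piece that meets $I$. Indeed, these data determine the relevant $z_a$, and then the images under $\pi$ of all the values of $\mu_z$ on $I$. Thus $2^{|I|-T_0}\le T_0^{T_0}2^t$, as required.
\end{proof}

Before closing under permutations, the last class has dimension at most $t$, since no two inputs in one piece are shattered. Taking $t=d$ and $c=\lfloor\log(T/2k)\rfloor$ shows that, without exchangeability, order $dk\log(T/k)$ samples can be necessary for all $d\ge1$ and $T\ge4k$.

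\subsection{Proof of Theorem \ref{thm:structure}}\label{app:structure}

For $I\subseteq\cX$, the \textit{trace} of expert $j$ on $I$ is $\{x\in I:j\in\mu(x)\}$. A \textit{switch} for $x\in I$ is a pair of experts whose traces on $I$ differ exactly at $x$. Transposing this pair changes $\mu(x)$ and preserves $\mu$ elsewhere on $I$. Disjoint transpositions can be applied independently, so exchangeability gives:
\begin{equation}\label{eq:switch}
\text{if the inputs of $I$ have pairwise disjoint switches, then $I$ is shattered and } |I|\le d.
\end{equation}

\paragraph{(a)}
There are finitely many experts, so some finite set of inputs distinguishes all twin classes. Let $I_0$ be a minimal such set. By minimality, each $x\in I_0$ has a switch. Choose one for each $x$, and regard it as an edge labeled $x$ between two experts. These $|I_0|$ edges form a forest: along a cycle, membership in $\mu(x)$ would change exactly once for each label $x$ on the cycle.

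Root each tree, and repeat the following while it has at least two vertices. Take a deepest vertex. If it has a remaining sibling, pair it with that sibling. Otherwise pair it with its parent. Delete the pair, which leaves a rooted tree or nothing. A tree with $e$ edges yields $\lfloor(e+1)/2\rfloor\ge e/2$ pairs.

The path joining a pair uses only edges from members of that pair to their parents, so these paths are edge-disjoint. The endpoints of a path have traces differing exactly at its labels. Keep one label from each path. On the set of kept inputs, the pairs are disjoint switches. By \eqref{eq:switch}, $|I_0|/2\le d$.

\paragraph{(b)}
At most $2dk$ experts are active somewhere on $I_0$. All the others have empty trace, and so are twins. If they are live, they are all active at a common input, so there are at most $k$ of them.

\paragraph{(c)}
Start with $I=I_0$, on which there are $r$ distinct traces. Deleting $x$ from $I$ merges some disjoint pairs of traces. Choosing one expert for each merged trace gives that many disjoint switches for $x$.

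Suppose $|I|>d$ and every possible deletion merges at least $2d+1$ pairs. Then we can greedily choose disjoint switches for $d+1$ inputs, because earlier choices occupy at most $2d$ experts. This contradicts \eqref{eq:switch}. So while $|I|>d$, we can delete an input and lose at most $2d$ traces. After at most $d$ deletions we have $|I|\le d$, and at most $2^d$ traces remain. Hence $r\le2^d+2d^2$.

\paragraph{(d)}
Assume $r\ge2k$, and choose a twin class uniformly at random. Its trace on $I_0$ determines it, and contains any given input with probability at most $k/r\le1/2$. The binary entropy $H_2$ is increasing on $[0,1/2]$ and satisfies $H_2(y)\le2\sqrt y$. Subadditivity of entropy gives
\[
\log(2k)\le\log r\le2d\,H_2(k/r)\le4d\sqrt{k/r},
\]
which rearranges to the claim. \qed

\end{document}
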